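# Proving Consistency under Multiple Random Projections with a Single Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator trained against discriminators that see only projections of the data is constrained only through its marginals. The consistency theorem of Neyshabur, Bhojanapalli and Chakrabarti (2017) limits the error that can remain. If two compactly supported densities on $\mathbb R^d$ have a Lipschitz difference and agree along $K$ random $m$-dimensional projections, then they differ everywhere by $O(K^{-1/(d-m)})$. In this note, we give a short, elementary proof. Matching marginals force the difference to integrate to zero against polynomials of low degree, and one sharply peaked polynomial then bounds its value at any point. The argument needs no discretization, covering nets, random matrix estimates or Fourier transforms. It gives an explicit constant, and improves "with high probability" to "with probability one".

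## 1 Introduction

Adversarial training (Goodfellow et al., 2014) can stall when the discriminator separates real and generated samples too easily. Neyshabur et al. (2017) address this by using $K$ discriminators and showing each one a different random projection. This raises the question of whether a generator could fool all of them and still be far from the data distribution.

Their answer has two parts. Their Theorem 3.1, a direct adaptation of a result of Goodfellow et al., says that an optimal generator matches all $K$ marginals. Their Theorem A.2 says that matching these marginals makes the full densities uniformly close. The second statement carries the substance of the guarantee, and we treat it as the main theorem, although we prove both. We do not discuss their separate illustration of stability for Gaussian mixtures.

The original argument for Theorem A.2 discretizes the densities and writes the marginal constraints as a large linear system. It appeals to random matrix theory for the rank of that system, and returns to the continuum through an $\epsilon$-net. Two of these steps need repair. The system is asserted to have full row rank, but the rows belonging to each projection sum to the same all-ones vector. Also, the discretized constraints hold only approximately, so the last step needs a bound on the conditioning of the system, which is not supplied.

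We propose a proof in which none of these steps occurs. It uses randomness only through the fact that the zero set of a nonzero polynomial has measure zero. The only integral it evaluates is $\int_0^\infty s\min(1,s^{-4})\,ds=1$.

### 1.1 Related Work

Sauer et al. (2021) extend the marginal-matching statement to feature projections. We know of no later proof of the quantitative theorem. Related questions have a long history in tomography. Logan and Shepp (1975) recover polynomial approximations from finitely many projections, and Madych and Nelson (1983) reconstruct with polynomial kernels. Khalfin and Klebanov (1994) and Klebanov and Rachev (1996) estimate distances between distributions with finitely many common marginals. More recently, Cholaquidis (2026) proves Wasserstein stability for infinite sets of directions, passing from moments to characteristic functions and then to band-limited smoothing.

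The ideas we combine have precedents. Viewing a projected moment as a polynomial in the direction is classical (Rényi, 1952; Cuesta-Albertos et al., 2007). Bodmann et al. (2016) recover moments from projections, and use a determinant to pass to random choices. The closest result to our first step is in Section 4 of Geuchen et al. (2024). They show that, for $\binom{n+d-m}{d-m}$ suitably chosen projections, every polynomial of degree at most $n$ is a sum of polynomials in those projections. The example in our Step 1 is a dual form of this fact, which we prove directly. Our second step uses a power of the kernel of Jackson (1912), and its error of order $d/n$ is familiar from Newman and Shapiro (1964).

Our contribution is the short route from these ideas to the pointwise bound, including a change of variable that reduces the kernel estimate to one line in every dimension. The attributions to Rényi, Jackson, Madych–Nelson and Newman–Shapiro are from memory. No proof below relies on a cited result.

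## 2 Consistency with Multiple Random Projections

Fix integers $1\le m<d$ and $K\ge1$, and matrices $W_1,\dots,W_K\in\mathbb R^{d\times m}$. Write $\mathbb P_x$ and $\mathbb P_g$ for the data and generator distributions, and also for their densities. Their images under $W_k^T$ are the marginals $\mathbb P_{W_k^Tx}$ and $\mathbb P_{W_k^Tg}$. Idealized training solves

$$
\min_{\mathbb P_g}\ \max_{\{D_k\}}\ \sum_{k=1}^K V_k,\qquad
V_k=\mathbb E_{x\sim\mathbb P_x}\log D_k(W_k^Tx)+\mathbb E_{x\sim\mathbb P_g}\log\bigl(1-D_k(W_k^Tx)\bigr),
\tag{1}
$$

over all distributions $\mathbb P_g$ and all measurable $D_k:\mathbb R^m\to[0,1]$.

**Theorem 2.1.** *For fixed $\mathbb P_g$, the maximum in (1) is attained at*
$$D_k=\frac{\mathbb P_{W_k^Tx}}{\mathbb P_{W_k^Tx}+\mathbb P_{W_k^Tg}}.$$
*A distribution $\mathbb P_g$ attains the minimum if and only if $\mathbb P_{W_k^Tg}=\mathbb P_{W_k^Tx}$ for every $k$.*

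Ideal training therefore enforces exactly $K$ marginal constraints. The main theorem bounds the freedom they leave.

**Theorem 2.2.** *Let the entries of $W_1,\dots,W_K$ be independent Gaussians, or more generally have any joint density. With probability one, the following holds for all pairs of densities $\mathbb P_x,\mathbb P_g$ supported in a ball of radius $B$. If $\mathbb P_{W_k^Tx}=\mathbb P_{W_k^Tg}$ for every $k$, and $R=\mathbb P_x-\mathbb P_g$ is $L_R$-Lipschitz on $\mathbb R^d$, then*
$$
|R(x)|\ \le\ \frac{100\,d}{d-m}\cdot\frac{B\,L_R}{K^{1/(d-m)}}\qquad\text{for all }x\in\mathbb R^d .
$$

This gives Theorem A.2 of Neyshabur et al. (2017), with its rate and under its hypotheses. The exceptional event depends only on the matrices, so the bound applies to a generator trained after they are drawn. Both theorems are proved in the supplementary material.

## 3 Motivation

Before the proofs, we explain where the rate and the constant come from.

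**Moments.** The moments of $R$ up to order $n$ are, up to positive factors, the coefficients of one polynomial of degree at most $n$. Matching a marginal makes this polynomial vanish on the column space of $W_k$. Each column space already covers $m$ coordinates, which leaves an interpolation problem in $d-m$ variables. So about $n^{d-m}$ projections suffice to make all these moments vanish.

**Localization.** A nonnegative polynomial of degree $n$ can concentrate its mass on a ball of radius $2B$ within distance of order $B/n$ of the center $x$, for fixed $d$. The average of $R$ against such a polynomial is zero. By the Lipschitz condition, this average is also within $O(BL_R/n)$ of $R(x)$. Taking $n$ of order $K^{1/(d-m)}$ gives the rate.

**Dimension.** The original statement leaves the constant in its $O(\cdot)$ unspecified. Ours is at most $200$ whenever $m\le d/2$, however large $d$ is. It grows only as $m/d$ approaches one. Some growth is necessary: Theorem A.1 below shows that no single constant works for all $d$ and $m$.

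## 4 Conclusion

We derived the consistency bound for random projections from polynomial interpolation and one weighted average. Two questions remain. We do not know the best constant when $m$ is close to $d$. Also, like the original theorem, ours does not cover the convolutional projections used in practice, whose entries have no joint density.

---

# Supplementary Material

## A Theory

### Consistency

**Proof of Theorem 2.1.** We maximize pointwise, as in Goodfellow et al. (2014). If the two marginals have no Lebesgue densities, take densities with respect to their sum. For $a,b\ge0$ not both zero, $a\log t+b\log(1-t)$ has the unique maximizer $t=a/(a+b)$ in $[0,1]$, where $0\log0=0$. This identifies the optimal $D_k$, uniquely up to sets that are null for both marginals.

The constant $D_k=1/2$ scores $-\log4$. Hence $\max V_k\ge-\log4$, with equality exactly when this constant is optimal, that is, when the two marginals agree. The choice $\mathbb P_g=\mathbb P_x$ gives equality for every $k$, so the minimizers are exactly the distributions that do so. ∎

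**Proof of Theorem 2.2.** Put $q=d-m$. Let $r$ be the largest positive odd integer for which $n=4d(r-1)$ satisfies $\binom{n+q}{q}\le K$. It exists because $r=1$ qualifies. Since $r+2$ does not, the inequality $\binom Nq\le(eN/q)^q$ gives

$$
K<\binom{4d(r+1)+q}{q}\le\Bigl(\frac{9edr}{q}\Bigr)^{q},
\qquad\text{so}\qquad
\frac4r\le\frac{100\,d}{q\,K^{1/q}} .
$$

It therefore suffices to prove $|R(x)|\le4BL_R/r$.

*Step 1: the moments vanish.* Consider the linear map
$$Q\mapsto(Q\circ W_1,\dots,Q\circ W_K)$$
on polynomials $Q$ of degree at most $n$ on $\mathbb R^d$. We claim that it is almost surely injective. If $M$ is its matrix in monomial bases, injectivity means $\det(M^TM)\neq0$. This determinant is a polynomial in the entries of the $W_k$. If it is nonzero for one choice of the matrices, it is nonzero almost everywhere, so one example suffices.

The polynomials of degree at most $n$ on $\mathbb R^q$ form a space of dimension $\binom{n+q}{q}\le K$. Hence there are points $a_1,\dots,a_K\in\mathbb R^q$ such that only the zero polynomial in this space vanishes at all of them. (While a nonzero one vanishes at all points chosen so far, add a point where it does not. Each addition lowers the dimension by one.) Define
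$$W_ku=(u,\,u_1a_k),\qquad u\in\mathbb R^m .$$
Suppose $Q\circ W_k=0$ for every $k$. For each fixed $u$, the polynomial $a\mapsto Q(u,u_1a)$ vanishes at every $a_k$, and hence identically. So $Q$ vanishes wherever the first coordinate is nonzero, and $Q=0$. This proves the claim.

Now fix any matrices for which the map is injective, and take
$$Q(\xi)=\int(1+\xi^Ty)^nR(y)\,dy .$$
Because the marginals match, $Q(W_ku)=\int(1+u^TW_k^Ty)^nR(y)\,dy=0$ for all $k$ and $u$. Thus $Q=0$. Its coefficients are positive multiples of the moments of $R$ of order at most $n$, so

$$
\int p(y)R(y)\,dy=0\qquad\text{for every polynomial $p$ of degree at most } n. \tag{2}
$$

*Step 2: average against a peaked polynomial.* Since $r$ is odd, $\sin r\theta$ is an odd polynomial of degree $r$ in $\sin\theta$. So
$$J(\sin\theta)=\Bigl(\frac{\sin r\theta}{r\sin\theta}\Bigr)^4$$
defines an even polynomial $J$ of degree $4(r-1)$. It satisfies

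$$
0\le J(t)\le\min\bigl(1,(rt)^{-4}\bigr)\ \text{ on }(0,1],\qquad J(t)\ge\tfrac12\ \text{ on }(0,1/r]. \tag{3}
$$

To see this, write $t=\sin\theta$ with $0<\theta\le\pi/2$. The upper bound follows from $|\sin r\theta|\le\min(rt,1)$. If $rt\le1$, then $t\le\theta\le\pi t/2$ gives $rt\le r\theta\le\pi/2$. Hence $\sin r\theta\ge\sin(rt)\ge rt\sin1$, and $(\sin1)^4>0.841^4>1/2$.

Outside the supporting ball $R$ is zero, so fix $x$ in that ball. Let $Y$ be a random point of the unit ball with density proportional to $J(\|y\|)^d$, which is a polynomial in $y$ of degree $n$. Since $R(x+2By)=0$ for $\|y\|>1$, equation (2) gives $\mathbb E\,R(x+2BY)=0$. Therefore

$$
|R(x)|=\bigl|\mathbb E[R(x)-R(x+2BY)]\bigr|\le2BL_R\,\mathbb E\|Y\|. \tag{4}
$$

The volume of $\{y:(r\|y\|)^d\le s\}$ is proportional to $s$. So $S=(r\|Y\|)^d$ has density proportional to $J(s^{1/d}/r)^d$ on $[0,r^d]$. By (3), this function is at most $\min(1,s^{-4})$, and it is at least $2^{-d}$ on $[0,1]$. Jensen's inequality now gives

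$$
\bigl(r\,\mathbb E\|Y\|\bigr)^d\le\mathbb E S\le2^d\int_0^\infty s\min(1,s^{-4})\,ds=2^d .
$$

Thus $\mathbb E\|Y\|\le2/r$, and (4) yields $|R(x)|\le4BL_R/r$. ∎

### Dependence on Dimension

The next result is not used above. It shows that allowing the constant to depend on the dimensions is necessary for the theorem to be true.

**Theorem A.1.** *Fix $K$, let $m=d-1$, and let the $W_k$ have independent standard Gaussian entries. With probability tending to one as $d\to\infty$, there are distinct densities that satisfy the hypotheses of Theorem 2.2 and have $\sup|R|\ge BL_R/(5\sqrt K)$.*

For $m=d-1$, an absolute constant $C$ would give $\sup|R|\le CBL_R/K$. This fails once $K>25C^2$. The example is the classical parity construction (see Proposition 2.3 of Cholaquidis, 2026), with bumps in place of atoms.

**Proof of Theorem A.1.** Choose unit vectors $v_k\in\ker W_k^T$, with independent random signs. They are independent and uniform on the sphere, so $\mathbb E(v_j^Tv_k)^2=1/d$ for $j\ne k$. Their Gram matrix therefore tends to the identity in probability. Hence, with probability tending to one,
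$$\tfrac12\|c\|\le\Bigl\|\sum_kc_kv_k\Bigr\|\le2\|c\|\qquad\text{for all }c\in\mathbb R^K .$$
On this event, the points $z_\sigma=\sum_k\sigma_kv_k$, for $\sigma\in\{\pm1\}^K$, are at least $1$ apart and have norm at most $2\sqrt K$.

Place the bump $\lambda\max(0,\frac12-\|x-z_\sigma\|)$ at each point. Let $\mathbb P_x$ be the sum of the bumps with $\prod_k\sigma_k=1$, and let $\mathbb P_g$ be the sum of the others, with $\lambda>0$ chosen so that both have mass one. Flipping $\sigma_k$ exchanges the two families and moves each bump along $\ker W_k^T$, so the marginals along $W_k$ agree.

The supports of the bumps have disjoint interiors, so $L_R=\lambda$ and $\sup|R|=\lambda/2$. Both densities are supported in the ball of radius $B=2\sqrt K+\frac12\le\frac52\sqrt K$, which gives the claim. ∎
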